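# Trajectories of desired length with minimum total variation of curvature for a Dubins vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every reachable length between two oriented points in the plane is attained by a curvature-bounded trajectory with at most two curvature discontinuities. We ask whether such trajectories also minimise the total *size* of the discontinuities, that is, the total variation of the curvature, with the terminal curvatures left free. We prove that the minimum over all curvature-bounded trajectories of a given reachable length is attained by at most four circular or straight arcs. Three arcs suffice unless an optimal trajectory makes a full turn. In particular, they suffice for lengths up to $2\pi r_{\min}$, where $r_{\min}$ is the minimum turn radius. Both the number four and this threshold are sharp. For every greater length that is not a multiple of $2\pi r_{\min}$, and every $C<\sqrt7/2$, there are oriented points for which all three-arc trajectories cost more than $C$ times the minimum.

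**Keywords:** Dubins vehicle, curvature-bounded trajectories, total variation, changeover points, trajectory planning

## 1 Introduction

A vehicle with constant speed and a minimum turn radius can adjust its arrival time only through the length of its path. Timed manoeuvres therefore need curvature-bounded trajectories of a desired length between two oriented points. There are usually many of these, and it is natural to prefer one that needs little steering.

Dubins [1] showed that the shortest trajectory has at most three circular or straight pieces. Chen, Wang and Lu [2] determined which greater lengths are reachable. Rao and Tripathy [3] attained all of these lengths with three arcs of suitable radii, so that the curvature jumps at most twice. Kaya, Noakes and Schrader [4] showed that three pieces also suffice to minimise the maximum curvature at a given length.

Counting the jumps treats a slight correction and a swing from full left to full right as equally costly. The sum of their sizes is the total variation of the curvature, which measures the total movement of the steering input. It is also defined for smooth trajectories. This raises a question about the trajectories of [3]: *do three arcs minimise the total variation of curvature, and if not, how many arcs are needed?*

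Other norms of the derivative of curvature have been studied. Moreton [5] considered the $L^2$ norm. The authors in [6] considered the $L^\infty$ norm at fixed length, where the solutions involve clothoids and there is numerical evidence of chattering. Total variation is an established cost in optimal control [7]. Under finitely many linear constraints it admits piecewise constant minimisers [8], and Kaya [9] obtained a single switch for the double integrator. The endpoint of a Dubins vehicle depends nonlinearly on the curvature, so these results do not apply. We know of no earlier bound on the number of pieces for the present problem.

We obtain the following results for planar trajectories with free terminal curvatures.

- *Four arcs suffice:* For every reachable length, the minimum over all curvature-bounded trajectories is attained with at most three changeover points (Theorem 1).
- *Optimality of three arcs:* Two changeover points suffice unless an optimal trajectory makes a full turn. They always suffice for lengths up to $2\pi r_{\min}$ (Theorem 1).
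- *Sharpness:* For every greater length that is not a multiple of $2\pi r_{\min}$, there are oriented points for which three arcs need over 32% more steering than four (Theorem 2).

The proofs draw on three known ideas. Collinearity of changeover points is familiar from the optimal control treatment of Dubins paths [10]. Bounding the number of switchings through the index of the second variation goes back to Agrachev and Gamkrelidze [11]. Rearrangements of pieces of a path are used, for example, in [4].

Section 2 collects preliminary results and Section 3 states the problem. Sections 4 and 5 derive first-order and second-order conditions. Section 6 proves the main theorem, Section 7 shows that it is sharp, and Section 8 concludes.

## 2 Preliminaries and Notations

We identify $\mathbb R^2$ with $\mathbb C$ and write $\equiv$ for equality modulo $2\pi$.

**Definition 1.** A *trajectory* is a curve $\Lambda:[0,L]\to\mathbb R^2$ with $\Lambda'=e^{\mathrm i\theta}$, where the heading $\theta$ is Lipschitz and the curvature $\kappa=\theta'$ satisfies $|\kappa|\le1/r_{\min}$. It joins $A=(\mathbf a,\alpha)$ to $B=(\mathbf b,\beta)$ if $\Lambda(0)=\mathbf a$, $\Lambda(L)=\mathbf b$, $\theta(0)\equiv\alpha$ and $\theta(L)\equiv\beta$. Two trajectories are *equivalent* if they have the same length and join the same oriented points.

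**Definition 2.** The cost $V(\Lambda)=\mathrm{TV}(\kappa)$ is the essential total variation of $\kappa$ on $(0,L)$. The trajectory *has $n$ arcs* if $\kappa$ is piecewise constant with $n$ maximal pieces. These meet at the *changeover points*. It *makes a full turn* if $\max\theta-\min\theta\ge2\pi$.

An arc may be straight, or may go round its circle more than once. In all lemmas and proofs we scale so that $r_{\min}=1$.

**Lemma 1** ([3], [4]). *Every trajectory is equivalent to one with at most three arcs, and hence to one with $V\le4$.*

Indeed, if $L>|\mathbf b-\mathbf a|$, a curve of least maximum curvature with the given length and oriented endpoints exists and has at most three circular or straight pieces [4, Proposition 6 and Theorem 21]. If $L=|\mathbf b-\mathbf a|$, the trajectory is a segment.

**Lemma 2.** *If $\theta(s_1)\equiv\theta(s_2)$, replacing $\kappa(s)$ by $-\kappa(s_1+s_2-s)$ on $[s_1,s_2]$ gives an equivalent trajectory.*

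*Proof.* Modulo $2\pi$, the same headings are traversed in the reverse order. ∎

**Lemma 3.** *A trajectory that makes a full turn is equivalent to one with $V\le2$.*

*Proof.* Choose a portion over which $\theta$ changes by $\pm2\pi$. Applying Lemma 2 to it changes the total turning $\Theta=\int\kappa\,ds$ by $\mp4\pi$. So $|\Theta|\ge2\pi$ either before or after this operation, and by symmetry we may assume $\Theta\ge2\pi$. With $\mathbf z=\int_\alpha^{\alpha+\Theta}e^{\mathrm i\vartheta}d\vartheta$,
$$|\mathbf b-\mathbf a-\mathbf z|=\Big|\int_0^L(1-\kappa)e^{\mathrm i\theta}ds\Big|\le L-\Theta .$$
By continuity, $|\mathbf b-\mathbf a-r\mathbf z|=L-r\Theta$ for some $r\ge1$. Take the left turn of radius $r$ through the angle $\Theta$. It passes through every heading, so the segment $\mathbf b-\mathbf a-r\mathbf z$ can be inserted tangentially. The result is equivalent to the given trajectory and has $V\le2/r$. ∎

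## 3 Problem Statement

Let $A$, $B$ and $l_o>0$ be such that some trajectory of length $l_o$ joins $A$ to $B$. Let $V_m$ be the infimum of $V$ over all such trajectories. By Lemma 1, $V_m\le4$. *We seek a trajectory that attains $V_m$ with as few arcs as possible.*

The endpoint constraints can be degenerate, for example at the shortest length. We therefore study the penalised cost
$$J_N(\Lambda)=V(\Lambda)+N\big(|L-l_o|^2+|\Lambda(L)-\mathbf b|^2+|\Lambda'(L)-e^{\mathrm i\beta}|^2\big)$$
over all trajectories starting at $A$, and let $N\to\infty$ at the end.

The infimum of $J_N$ is at most $V_m$. For large $N$, the lengths in a minimising sequence stay near $l_o$. Helly's selection theorem and the lower semicontinuity of total variation then give a minimiser. Until Section 6.3, *minimiser* refers to $J_N$ with $N$ large and fixed.

No trajectory equivalent to a minimiser has smaller $V$, and one with equal $V$ is again a minimiser.

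## 4 Structure of the minimisers

### 4.1 Locus of the changeover points

**Lemma 4.** *A minimiser has finitely many arcs. If it has more than one, there are Cartesian axes and constants $\lambda>0$ and $c=\cos\varphi$, $\varphi\in[0,\pi]$, such that the ordinate $y(s)$ of $\Lambda(s)$ has the following properties.*

1. *The curvature $\kappa$ minimises $\mathrm{TV}(u)+\lambda\int_0^Lyu\,ds$ over $|u|\le1$.*
2. *We have $\cos\theta+\kappa y=c$, and $y=0$ at every changeover point.*
3. *If $|c|<1$, then $\theta\equiv-\varphi$ where $\kappa$ jumps up and $\theta\equiv\varphi$ where it jumps down.*

*Proof.* Assume that $\kappa$ is not constant, and keep $L$ fixed. A variation $\delta\kappa$ changes $\theta(L)$ by $\int\delta\kappa\,ds$ and, to first order, $\Lambda(L)$ by $\int\mathrm i(\Lambda(L)-\Lambda(s))\delta\kappa\,ds$. Rotate the axes so that $2N(\Lambda(L)-\mathbf b)=(\lambda,0)$ with $\lambda\ge0$. The first variation of the penalty is then $\int(\lambda y+\text{const})\,\delta\kappa\,ds$.

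Since total variation is convex, $\kappa$ minimises $\mathrm{TV}(u)+\int(\lambda y+\text{const})u\,ds$ over $|u|\le 1$. If $\lambda=0$, the mean value of $\kappa$ would do strictly better. So $\lambda>0$, and a translation of the axes removes the constant. This proves statement 1.

On an interval where $y>0$, replace $\kappa$ by its essential infimum there. This does not increase the total variation, and it lowers $\int y\kappa\,ds$ unless $\kappa$ is constant on the interval. The same holds for $y<0$ with the supremum. Thus the measure $D\kappa$ is supported in $\{y=0\}$, and
$$D(\cos\theta+\kappa y)=y\,D\kappa=0 .$$
Hence $\cos\theta+\kappa y$ is a constant $c$. Since $y$ has a zero, $|c|\le1$.

A component of $\{y\ne0\}$ between two zeros of $y$ is a circular arc with $\cos\theta=c$ at both ends. It turns through at least $2\min(\varphi,\pi-\varphi)$ if $|c|<1$, and through $2\pi$ if $|c|=1$. So there are finitely many components. The rest of $\Lambda$ lies on the axis, which proves finiteness and statement 2.

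If $\kappa$ jumped up where $y'>0$, or down where $y'<0$, a slight delay of the jump would contradict statement 1. This proves statement 3. ∎

From now on, $\Lambda$ is a minimiser with the least possible number $n$ of arcs, and we assume $n\ge4$. The first and last arcs are *end arcs* and the others are *interior*. A *loop* is an interior arc that turns through a nonzero multiple of $2\pi$.

**Lemma 5.** *There is at most one loop. If $|c|=1$, then $n=4$ and $\Lambda$ makes a full turn.*

*Proof.* Suppose there are several loops, with $j$ revolutions and length $2\pi j\bar r$ in total. Then $\bar r$ lies between their least and greatest radii. Hence some $\bar\kappa\in[\min\kappa,\max\kappa]$ has $|\bar\kappa|=1/\bar r$.

Choose a changeover point where $\bar\kappa$ lies weakly between the two curvatures. Insert there an arc of curvature $\bar\kappa$ with $j$ revolutions, and delete the old loops. The new trajectory is equivalent, has no greater $V$, and has fewer arcs. This is a contradiction.

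If $|c|=1$, every interior arc is a loop or a segment of the axis, and all such segments have the same direction. Two segments could be merged by moving the loop past one of them, without increasing $V$. So the interior arcs are one segment and one loop. ∎

### 4.2 Classification of the arcs

We may now assume $|c|<1$. Put
$$\sigma=\sin\varphi,\qquad\psi=\pi-\varphi,\qquad g(\theta)=\cos\theta-c ,$$
so that $g(\theta)=-\kappa y$ along $\Lambda$. Let arc $i$ have curvature $\kappa_i$ and signed radius $r_i=1/\kappa_i$. The word *radius* alone means $|r_i|$. For a function $h$ of the heading, let $Y_i(h)$ be the integral of $h(\theta)\,ds$ over arc $i$.

Let $\epsilon_i$ be the sum of $\operatorname{sgn}(\kappa_i-\kappa_j)$ over the neighbours $j$ of $i$. Then $V=\sum\epsilon_i\kappa_i$. We call arc $i$

- *tight* if $\epsilon_i\kappa_i>0$, *wide* if $\epsilon_i\kappa_i<0$, and a *step* if $\epsilon_i=0$;
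- *saturated* if $|\kappa_i|=1$, and *free* otherwise.

Saturated arcs are tight. Only an end arc can be straight, because an interior arc meets the axis transversally at both ends.

Add a small constant to $\kappa$ on a free arc, or on a subinterval $U$ of it. Statement 1 of Lemma 4 gives
$$\lambda\int_{\text{arc }i}y\,ds=-\epsilon_i,\qquad \lambda\Big|\int_Uy\,ds\Big|\le\begin{cases}1&\text{if $U$ contains $0$ or $L$,}\\2&\text{otherwise.}\end{cases}\tag{1}$$
On a saturated arc we may still decrease $|\kappa|$. Hence every arc satisfies
$$\lambda Y_i(g)\ge\epsilon_i\kappa_i,\quad\text{with equality if it is free.}\tag{2}$$
Together with statement 3 of Lemma 4, this gives Table 1.

**Table 1.** Interior arcs. The integer $j\ge0$ depends on the arc.

| Type | Angle turned | Condition (2) |
|---|---|---|
| tight | $2\varphi+2\pi j$ | $\lambda r_i^2\,(\sigma-(\varphi+\pi j)c)\ge1$, with equality if free |
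| wide | $2\psi+2\pi j$ | $\lambda r_i^2\,(\sigma+(\psi+\pi j)c)=1$ |
| step | $2\pi(j+1)$ | $c=0$ |

**Lemma 6.** *Suppose that an interior wide arc has a greater radius than some interior tight arc. Then $c<0$, and every interior wide arc turns through exactly $2\psi$.*

*Proof.* Table 1 gives $\sigma+(\psi+\pi j)c<\sigma-(\varphi+\pi j')c$, so $c<0$. If an interior wide arc had $j\ge1$, its initial portion $U$ of angle $2\psi$ would satisfy $\lambda|\int_Uy\,ds|=2\lambda r_i^2(\sigma+\psi c)>2$. This contradicts (1). ∎

## 5 Variation of the radii and changeover points

### 5.1 The second variation

Fix the terminal headings $\theta_0,\theta_n$ and the radii of the saturated arcs. As coordinates for nearby $n$-arc trajectories, take the changeover headings $\theta_1,\dots,\theta_{n-1}$ and the signed radii of the free arcs. For a straight end arc, use its length in place of its radius.

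Let $\mathcal T=\operatorname{span}\{1,\cos,\sin\}$ and $F_h=\sum_iY_i(h)$ for $h\in\mathcal T$. On a circular arc, $Y_i(h)=r_i\int_{\theta_{i-1}}^{\theta_i}h$. The vector $F=(F_1,F_{\cos},F_{\sin})$ records the length and the displacement. Expanding the penalty about the value $F^0$ at $\Lambda$ gives, for some constant $p$,
$$J_N=V+F_{p+\lambda\cos}+N|F-F^0|^2+\text{const}.$$
The derivative with respect to $\theta_2$ is $(r_2-r_3)(p+\lambda c)$, so $p=-\lambda c$. Therefore $V+\lambda F_g$ is stationary at $\Lambda$. Its Hessian $H$ is nonnegative on $\mathcal K=\ker dF$, which has codimension at most three.

The mixed derivatives vanish because $g(\theta_j)=0$. If no arc is straight, statement 3 of Lemma 4 gives
$$H=\sum_{i\text{ free}}2\epsilon_i\kappa_i^3\,dr_i^2+\lambda\sigma\sum_{j=1}^{n-1}d_j\,d\theta_j^2,\qquad d_j=\frac{|\kappa_{j+1}-\kappa_j|}{\kappa_j\kappa_{j+1}}.\tag{3}$$

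Suppose an end arc, say the last, is straight and has length $\ell$. With $\delta=\theta_n-\theta_{n-1}$, its terms in $V+\lambda F_g$ are
$$\delta\big(\epsilon_n/\ell-\lambda\ell g'(\theta_n)/2\big)+O(\delta^2).$$
The bracket vanishes by stationarity. So $(\ell,\delta)$ contributes a separate $2\times2$ block to $H$, with zero $\ell\ell$-entry and off-diagonal entry $-\lambda g'(\theta_n)\ne0$. This block is nondegenerate and has one negative eigenvalue.

Consequently, the number $\nu$ of negative eigenvalues of $H$ is
$$\nu=\#\{\text{wide or straight arcs}\}+\#\{j:\kappa_j\kappa_{j+1}<0\}.\tag{4}$$

If there is no step, $H$ is nondegenerate. For $h\in\mathcal T$, define $v_h$ by $H(v_h,\cdot)=dF_h$ and put $M(h)=\lambda\sigma H(v_h,v_h)$. When no arc is straight,
$$M(h)=\frac{\lambda\sigma}2\sum_{i\text{ free}}\frac{Y_i(h)^2}{\epsilon_i\kappa_i}+\sum_{j=1}^{n-1}d_j\,h(\theta_j)^2.\tag{5}$$

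**Lemma 7.** *We have $\nu\le3$, and $\nu\le2$ if there is a step. If $\nu=3$, then $M(h)\le0$ for all $h\in\mathcal T$.*

*Proof.* The first bound holds because $H\ge0$ on $\mathcal K$.

Suppose that $\nu=3$ and arc $i$ is a step. Then $\partial/\partial r_i$ is in the kernel of $H$. Its span with a negative definite three-dimensional subspace contains a nonzero vector of $\mathcal K$, which must be a multiple of $\partial/\partial r_i$. This is impossible, since changing $r_i$ changes the length.

Finally, $v_h$ is $H$-orthogonal to $\mathcal K$. If $M(h)>0$, then $v_h\notin\mathcal K$ and $H\ge0$ on $\mathcal K\oplus\mathbb Rv_h$. This space has codimension at most two, so $\nu\le2$. ∎

**Lemma 8.** *One of the following holds.*

- **(I)** *$n=4$ and $\Lambda$ makes a full turn.*
- **(II)** *$n=4$, $\nu=3$, and $\Lambda$ makes no full turn. The interior arcs are tight and turn in opposite directions.*
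- **(III)** *$n=5$, $\nu=3$, $c<0$, and $\Lambda$ makes a full turn. One interior arc is wide, with angle $2\psi$, and the other two are tight.*

*Proof.* Let $w$ be the number of interior wide arcs.

**Case 1: there is no step.** The curvatures are alternately local maxima and minima. Two consecutive arcs are either both tight and of opposite signs, or one is tight and the other is wide or straight. Each changeover point thus corresponds to one item counted in (4), and an interior wide arc is shared by two of them. Hence $\nu=n-1-w$.

If $w=0$, then $n=4$ and we have (I) or (II).

If $w\ge1$, an interior wide arc adjoins an interior tight arc of the same sign and smaller radius. Together they make a full turn, and Lemma 6 applies. Two interior wide arcs would sweep the same headings. Increasing one radius and decreasing the other equally would then give a vector of $\mathcal K$ on which $H<0$. So $w=1$ and $n\le5$, which gives (I) or (III).

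**Case 2: there is a step.** It is a loop, so it is unique and $\Lambda$ makes a full turn. Also $c=0$. Omitting the step from the sequence of curvatures does not change (4), so $\nu=n-2-w$.

Suppose $n\ge5$. In the shortened sequence, any interior wide arc would adjoin an interior tight arc of smaller radius, contradicting Lemma 6. So $w=0$ and $\nu\ge3$, contradicting Lemma 7. Thus (I) holds. ∎

### 5.2 Contribution of an end arc

To exclude (II) and (III), we shall find $h$ with $M(h)>0$. This requires estimates for the end arcs.

Consider a free end arc of length $\ell$ that adjoins a tight arc of radius $\rho$. Let $k$ be its curvature multiplied by the sign of the curvature of the tight arc. Then $k<1/\rho$ and $\epsilon_i\kappa_i=-k$. Put $\eta=k\ell$.

At distance $s$ from the changeover point, the heading is $\theta\equiv\pm(\varphi+u)$ with $u=ks$. The sign is that of the changeover heading $\pm\varphi$. We regard functions of the heading as functions of $u$ and set
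$$f(u)=-g=\cos(\psi-u)-\cos\psi,$$
$$E(\eta)=\int_0^\eta f=\sigma(1-\cos\eta)+c(\eta-\sin\eta),$$
$$W(\eta)=\frac{2E(\eta)}{\sigma\eta^2}=\frac2\sigma\int_0^1(1-t)\sin(\psi-t\eta)\,dt .$$
Note that $W(0)=1$, $E(-\varphi)=\sigma-\varphi c$ and $E(\psi)=\sigma+\psi c$. Moreover, $E(-2\varphi)=2E(-\varphi)$ and $E(2\psi)=2E(\psi)$. The function $E$ decreases on $[-2\varphi,0]$ and increases on $[0,2\psi]$.

With $\ell_0^2=2/(\lambda\sigma)$, conditions (1) and (2) become
$$\lambda E(\eta)=k^2,\qquad\ell^2W(\eta)=\ell_0^2,\qquad0\le E(u)\le2E(\eta)\ \text{ for $u$ between $0$ and $\eta$}.\tag{6}$$

Let $h\in\mathcal T$ equal $1$ at $u=0$. Define
$$I(\eta)=\int_0^\eta h\,du,\qquad P=\frac{Y_i(h)}{\ell_0}=\operatorname{sgn}(\eta)\,I(\eta)\sqrt{\frac\sigma{2E(\eta)}},\qquad\Psi=\frac{1-P^2}k .$$
The changeover point has $d_j=1/k-\rho$. By (5), **the end arc and its changeover point together contribute $\Psi-\rho$ to $M(h)$.**

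A straight end arc is covered by taking the limit $\eta\to0$, in which $P=1$. To see this, fix $\lambda,\varphi,\rho$ and consider the stationary end arcs with small $\eta$ and $\ell=\ell_0/\sqrt{W(\eta)}$. In the coordinates $(\ell,\theta_j)$, their block of $H$ and the corresponding part of $dF_h$ are continuous in $\eta$. The block is nondegenerate at $\eta=0$, so its contribution to $M$ is continuous for every $h\in\mathcal T$. In particular, (2) and (5) give, with or without straight arcs,
$$M(g)=\frac\sigma{2\lambda}\sum_{i\text{ free}}\epsilon_i\kappa_i.\tag{7}$$

The next two lemmas bound $P$ as a function of $\eta$.

**Lemma 9.** *Let $0<\eta_0<2\psi$ and $E(\eta_0)<E(-\varphi)$. There is $h\in\mathcal T$ with $h(0)=1$, $h(-2\varphi)=0$ and $I(\eta_0)=0$ such that*

1. *$P^2\le1-E(\eta)/E(\eta_0)$ for $0<\eta\le\eta_0$;*
2. *$P\ge1$ for $-\varphi\le\eta<0$.*

*Proof.* Put $\omega(u)=\sin(\varphi+u/2)/\sigma$, so that $f=2\sigma\omega\sin(u/2)$. Take
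$$h=\omega\,\big(\cos(u/2)-m\sin(u/2)\big),$$
where $m$ is the $f$-weighted mean of $\cot(u/2)$ on $[0,\eta_0]$. This function lies in $\mathcal T$ and satisfies the three equalities. We claim that
$$m\ge\cot\big(\tfrac12\min(\varphi,\psi)\big)\ge1.\tag{8}$$
If $\varphi\le\pi/2$, then $E(\varphi)\ge E(-\varphi)$, so $\eta_0<\varphi$ and (8) follows. If $\varphi>\pi/2$, then $\cot(u/2)$ is decreasing and convex on $(0,2\psi]$, and $f$ is symmetric about $\psi$. So $m$ is at least the weighted mean over $[0,2\psi]$, which is at least $\cot(\psi/2)$ by Jensen's inequality.

For statement 1, it suffices to show that $(1-P^2)/E$ is nonincreasing on $(0,\eta_0]$. Its derivative is $f(\sigma IT-E)/E^3$, where, with $v=\eta/2$,
$$T=I-\frac{hE}f=\int_0^\eta\omega(u)\frac{\sin(v-u/2)}{\sin v}\,du=v+(1-v\cot v)\cot\varphi .$$
The integral shows that $T>0$. We prove $\sigma IT\le E$ in two cases, writing $t=u/2$.

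**Case 1: $\varphi\le\pi/2$.** Here $t\le\pi/4$ and $m\ge\cot\varphi+1$. Since $\omega=\cos t+\cot\varphi\sin t$,
$$h\le\cos^2t-\sin t\cos t\le\cos u .$$
Hence $I\le\sin\eta$ and
$$\sigma IT\le\sigma v\sin\eta+c(\sin\eta-\eta\cos^2v).$$
Now $v\sin\eta\le1-\cos\eta$, and $2\sin\eta\le2\eta\cos v\le\eta(1+\cos^2v)$. So the right-hand side is at most $E(\eta)$.

**Case 2: $\varphi>\pi/2$.** Here $T\le\eta/2$, and (8) gives
$$\sigma h\le\sin(\psi-t)\,\frac{\sin(\psi/2-t)}{\sin(\psi/2)}.$$
The right-hand side is nonpositive for $\psi\le u\le2\psi$. For $u\le\psi$ it is at most $\sin(\psi-u)=f'(u)$, because
$$\sin(\psi-t)\le\sin(\psi-t)+\sin t=2\sin(\psi/2)\cos(\psi/2-t).$$
Thus $\sigma I\le\max_{[0,\eta]}f$. Since $f$ is concave and nonnegative on $[0,2\psi]$, we get $E\ge\frac\eta2\max_{[0,\eta]}f\ge\sigma IT$.

For statement 2, write $u=-2t$ with $0\le t\le\varphi/2$. By (8),
$$h\ge\frac{\sin(\varphi-t)\sin(\varphi/2+t)}{\sigma\sin(\varphi/2)}=\frac{\cos(\varphi/2-2t)-\cos(3\varphi/2)}{\cos(\varphi/2)-\cos(3\varphi/2)}\ge1 .$$
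So $I(u)\le-2t$. As $\cos t+m\sin t\ge1$, it follows that $\sigma h|I|\ge2\sigma\omega\sin t=|f|$. Integration gives $\sigma I^2/2\ge E$, and therefore $P\ge1$. ∎

**Lemma 10.** *Let $\psi<\pi/2$, $\mu=\psi/E(\psi)$ and $h=1+\mu g$. Where $E(\eta)>0$, put $x=\operatorname{sgn}(\eta)\sqrt{E(\eta)/E(\psi)}$. Then $P^2\le|1-x|$ for $0<\eta\le2\psi$, and $P^2\ge1-x$ for $\eta<0$.*

*Proof.* Let $q=\sqrt{W(\psi)}$ and $z=\eta/(x\psi)>0$. Since $I=\eta-\psi x^2$,
$$\sqrt{W(\eta)}=q/z,\qquad P=(z-x)/q .$$
The integral formula shows that $W$ is decreasing and concave on $[0,\psi]$. In particular, $q\le1$.

**Case 1: $0<\eta\le\psi$.** Here $x\le 1$ and $z\le1$. Concavity of $\sqrt W$ gives $q/z\ge1-xz(1-q)$, and hence $z\le q+x(1-q)$. Convexity of $E$ on $[0,\psi]$ gives $x^2\le\eta/\psi=xz$. Thus $0\le P\le1-x$, so $P^2\le1-x$.

**Case 2: $\psi<\eta\le2\psi$.** At $\eta=2\psi$ we have $P=0$. Otherwise, let $\bar x$ and $\bar P$ correspond to $2\psi-\eta$. The symmetry of $f$ gives $\bar x^2=2-x^2$ and $I(2\psi-\eta)=-I(\eta)$. Using Case 1 and $\bar x<x$,
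$$P^2=\bar P^2\,\frac{\bar x^2}{x^2}\le(1-\bar x)\frac{1+\bar x}{1+x}=x-1 .$$

**Case 3: $\eta<0$.** For $t\ge0$ we have $\sin(\psi+t)\le\sigma+t\cos\psi$. Hence
$$W(\eta)\le1+\tfrac13|\eta|\cot\psi\le1+\tfrac13|x|z ,$$
which gives $q\le z+|x|z^2/6$. It follows that $z\ge q-|x|/6$, both for $z\le1$ and, trivially, for $z>1$. So $P\ge1+\frac56|x|$ and $P^2\ge1+|x|$. ∎

## 6 Curvature-bounded trajectory of minimum total variation

### 6.1 Four arcs without a full turn

**Lemma 11.** *Alternative (II) does not occur.*

*Proof.* Both interior arcs have $j=0$ in Table 1, so they are both free or both saturated. Suppose they are free. Each contributes $2|\kappa_i|$ to the sum in (7), while the adjoining end arc, if free, contributes $-k>-|\kappa_i|$. Then $M(g)>0$, contradicting Lemma 7.

So both are saturated and $\lambda E(-\varphi)\ge1$. A saturated end arc would give $V>4$, contradicting Lemma 1. Hence both end arcs are free, and (6) gives $E(\eta)<E(-\varphi)$ for each.

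Since $E(-2\varphi)>2E(\eta)$, the last condition in (6) gives $\eta>-2\varphi$, and therefore $\eta>-\varphi$. Since there is no full turn, $\eta<2\psi$.

The first and third changeover points have the same heading, so both end arcs use the same variable $u$. The second changeover point has $u=-2\varphi$. Let the end arcs have parameters $k\ge k'$, and mark all quantities of the latter with a prime.

Take $h\in\mathcal T$ with $h(0)=1$ and $h(-2\varphi)=0$. By (2), adding $\tau\lambda\ell_0g$ to $h$ replaces $P$ by $P-\tau k$. Therefore
$$M(h+\tau\lambda\ell_0g)+2=\Psi+\Psi'+2\tau(P+P')-\tau^2(k+k').\tag{9}$$
It remains to make the right-hand side exceed $2$.

**Case 1: $k\le0$.** Either $k+k'<0$, or $k=k'=0$ and $P=P'=1$. So (9) tends to $+\infty$ with $\tau$.

In the other two cases, take $h$ from Lemma 9 with $\eta_0=\eta$. Then $P=0$ and $\Psi=1/k$.

**Case 2: $k'\le0<k$.** Lemma 9 gives $P'\ge1$ and $\Psi'\ge0$, the latter by a limit if $k'=0$. For $\tau=1/k$, the right-hand side of (9) is at least $2/k>2$.

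**Case 3: $k'>0$.** Here $0<\eta'\le\eta$, and Lemma 9 gives $P'^2\le1-k'^2/k^2$. For $\tau=P'/(k+k')$, the right-hand side of (9) is
$$\frac1k+\frac1{k'}-\frac{kP'^2}{k'(k+k')}\ \ge\ \frac1k+\frac1{k'}-\frac{k-k'}{kk'}=\frac2k>2 .$$

Each case contradicts Lemma 7. ∎

### 6.2 Five arcs

**Lemma 12.** *Alternative (III) does not occur.*

*Proof.* We first arrange that the interior wide arc is the third arc. By symmetry, it is enough to treat the case where it is the second and $\kappa_2>0$. Then $\kappa_1,\kappa_3>\kappa_2$ and $\kappa_4<0$.

In fact $\kappa_4<-\kappa_2$. This is clear if the fourth arc is saturated. Otherwise, Table 1 and $c<0$ give $\kappa_4^2>\lambda\sigma>\kappa_2^2$.

The second and third arcs together turn through a multiple of $2\pi$. Applying Lemma 2 to them gives the curvatures
$$(\kappa_1,-\kappa_3,-\kappa_2,\kappa_4,\kappa_5).$$
Both sequences have $V=\kappa_1-2\kappa_2+2\kappa_3-2\kappa_4+\kappa_5$. The new trajectory is therefore a five-arc minimiser whose third arc is wide. By Lemmas 5 and 8, it again satisfies (III).

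Let $R$ be the radius of the third arc, so that $\lambda R^2E(\psi)=1$. If the second and fourth arcs were both free, the sum in (7) would exceed $|\kappa_2|+|\kappa_4|-2|\kappa_3|>0$, contradicting Lemma 7. So one of them is saturated.

A saturated end arc would turn in the opposite direction and give $V>2$, contradicting Lemma 3. Hence both end arcs are free.

Take $h=1+\mu g$ as in Lemma 10. It equals $1$ at every changeover point, and $Y_3(h)=0$. By (5),
$$M(h)=\sum_{\text{end arcs}}(\Psi+R-2\rho)+\sum_{i\in\{2,4\}\text{ free}}\frac{\lambda\sigma\,Y_i(h)^2}{4|\kappa_i|}.\tag{10}$$
Here $\rho<R$ is the radius of the tight arc adjoining the end arc in question.

By (6), $x=kR$. Lemma 10 gives $\Psi\ge R$ for $\eta\le\psi$. For $\psi<\eta\le2\psi$ it gives $\Psi\ge2/k-R$, where $1/k>\rho$. So every end arc with $\eta\le2\psi$ contributes a positive term to (10). Since $M(h)\le0$, some end arc has $\eta>2\psi$.

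Fix this end arc. Let $\rho$ be the radius of its neighbour, $\rho'$ that of the other interior tight arc, and $\bar\rho=\max(\rho,\rho')$.

The end arc contains a portion that sweeps exactly the headings of the third arc. Decrease the radius of the third arc by $\Delta=R-\bar\rho$, and increase the radius of this portion by $\Delta$. The result is an equivalent trajectory, and $V$ increases by at most
$$2\Big(k-\frac1{1/k+\Delta}\Big)-2\Big(\frac1{\bar\rho}-\frac1{\bar\rho+\Delta}\Big).$$
This is negative if $1/k>\bar\rho$. We conclude that
$$\rho<1/k\le\rho'.$$
In particular, the tight arc of radius $\rho'$ is free. The other end arc has $\eta\le2\psi$, since otherwise the same argument would give $\rho'<\rho$.

We now bound $P$ for the fixed end arc. As $E(2\pi)=2\pi c<0$, condition (6) gives $\eta<2\pi$. It also gives $E(\eta)\ge E(2\psi)/2=E(\psi)$. Since $f\le0$ on $[2\psi,2\pi]$, we have $E(\eta)\le2E(\psi)$.

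With $v=\eta-\psi$, the inequality $E(\eta)\ge E(\psi)$ reads $\sin v\ge v\cos\psi$. Hence $v<\pi$ and $\cos\psi\le\cos(v/2)$, so $v\le2\psi$. It follows that $0<I(\eta)=\eta-\mu E(\eta)\le2\psi$. Therefore $P^2\le2\sigma\mu\psi$ and
$$\Psi+R-2\rho>-P^2/k\ge-2\sigma\mu\psi\rho' .$$

The tight arc of radius $\rho'$ has length $\ell'\ge2\varphi\rho'$. By (2), its term in (10) is
$$\frac{\lambda\sigma\rho'}4\Big(\ell'+\frac{2\mu}{\lambda\rho'}\Big)^2\ge2\sigma\mu\ell'\ge4\sigma\mu\varphi\rho' .$$
Since $\varphi>\psi$, we obtain $M(h)>0$. This contradicts Lemma 7. ∎

### 6.3 Trajectories of the desired length

**Theorem 1.** *Suppose that some trajectory of length $l_o$ joins $A$ to $B$. Then the infimum $V_m$ over all such trajectories is attained either*

1. *by a trajectory with at most three arcs, or*
2. *by a trajectory with four arcs that makes a full turn.*

*In particular, four arcs always suffice, and three suffice if $l_o\le2\pi r_{\min}$.*

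*Proof.* For large $N$, let $\Lambda_N$ be a minimiser of $J_N$ with the fewest arcs. By Lemmas 5, 8, 11 and 12, it has at most three arcs, or it has four arcs and makes a full turn. Pass to a subsequence on which the same alternative holds, the number of arcs is constant, and their lengths and curvatures converge.

Since $J_N(\Lambda_N)\le V_m$, the limit has length $l_o$ and joins $A$ to $B$. Deleting arcs of zero length cannot increase $V$, so the limit attains $V_m$. The headings converge uniformly, so a full turn persists in the limit.

Finally, a trajectory of length at most $2\pi$ that makes a full turn is a unit circle, which is a single arc. ∎

Theorem 1 reduces the problem to a search over four lengths and four curvatures. Taking $1/r_{\min}$ equal to the maximum curvature of a given curve yields a statement with no prescribed bound.

**Corollary 1.** *Every $C^1$ plane curve of finite length whose curvature has bounded variation can be replaced by at most four circular or straight arcs with the same length and oriented endpoints, without increasing either the maximum absolute curvature or the total variation of curvature.*

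## 7 An example that needs four arcs

The example follows the tightest circle and relaxes the turn twice, once at the very end and once a full revolution earlier.

**Theorem 2.** *Let $l_o>2\pi r_{\min}$ not be an integer multiple of $2\pi r_{\min}$, and let $1\le C<\sqrt7/2$. There are $A$ and $B$, joined by a trajectory of length $l_o$, such that every such trajectory with at most three arcs has $V>CV_m$.*

*Proof.* Parametrise by arc length $t\in[-l_o,0]$, with a fixed initial point and $\theta(-l_o)=-l_o$. Let $p=2/\sqrt7$. For small $\delta>0$, put
$$w=\frac{1-p}{2\delta}\mathbf 1_{[-2\pi-\delta,\,-2\pi+\delta]}+\frac p\delta\mathbf 1_{[-\delta,0]},\qquad\kappa=1-\delta^3w .$$
This trajectory has four arcs and $V=\delta^2$. Suppose that, along a sequence $\delta\to0$, it is equivalent to a trajectory with at most three arcs and $V\le C\delta^2$. Write the curvature of the latter as $1-\delta^3\tilde w$, where $\tilde w\ge0$. We derive a contradiction, passing to subsequences as needed.

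The curvatures $1-\delta^3\tilde w$ converge uniformly to a constant. The limiting arc ends at the same point as the unit arc of length $l_o$, and this point differs from $\mathbf a$. Only one circle or line tangent at $A$ passes through it, so the constant is $1$. The two total turnings agree modulo $2\pi$ and have the same limit, so they are eventually equal. Thus $\tilde w$, like $w$, is a probability density.

Both headings are within $\delta^3$ of $t$, and $\int(1-\kappa)e^{\mathrm i\theta}dt$ depends only on the oriented endpoints. Hence
$$\int\tilde w\,e^{\mathrm it}dt=\int w\,e^{\mathrm it}dt+O(\delta^3)=1-\frac{\delta^2}6-\mathrm i\,\frac{p\delta}2+O(\delta^3).\tag{11}$$

Let $t$ be random with density $\tilde w$, and let $\delta\xi$ be its representative in $(-\pi,\pi]$ modulo $2\pi$. The real part of (11) bounds the second moment of $\xi$, so the laws of $\xi$ converge to a probability measure $Q$. By Fatou's lemma, the second moment of $Q$ is at most $1/3$. Since $\sin(\delta\xi)/\delta=\xi+O(\delta\xi^2)$, the imaginary part gives the mean. Thus
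$$\operatorname{mean}Q=-\frac p2=-\frac1{\sqrt7},\qquad\operatorname{var}Q\le\frac13-\frac17=\frac4{21}.\tag{12}$$

Write $\tilde w=a_i/\delta$ on three consecutive intervals $U_1,U_2,U_3$ that partition $[-l_o,0]$. Then $|a_1-a_2|+|a_2-a_3|\le C$. We may assume that each $U_i$ is either *long*, meaning $|U_i|/\delta\to\infty$, or *short*, meaning $|U_i|=O(\delta)$.

A long interval has $a_i\to0$. At least one interval is long, so $a_i\le C+o(1)$ for all $i$. Each set on which $|\xi|$ is bounded by a fixed constant has measure $O(\delta)$, so long intervals contribute nothing to $Q$. Neither do intervals within $O(\delta)$ of $-l_o$, because $l_o\notin2\pi\mathbb Z$. Therefore $U_1$ never contributes, and $U_2$ contributes only if it is short and $U_1$ is long.

**Case 1: $U_3$ is short.** All contributing intervals lie within $O(\delta)$ of $t=0$. So $Q$ is supported on $(-\infty,0]$ and has density at most $C$. Its mean is then at most $-1/(2C)$, and (12) gives $C\ge\sqrt7/2$.

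**Case 2: $U_3$ is long.** Only $U_2$ contributes, and $a_1,a_3\to0$. So $Q$ has density at most $C/2$. Its variance is then at least $1/(3C^2)$, the variance of a uniform law of width $2/C$. Again (12) gives $C\ge\sqrt7/2$.

Both cases contradict the choice of $C$. So for small $\delta$, every equivalent trajectory with at most three arcs has $V>C\delta^2\ge CV_m$. ∎

## 8 Conclusion

We measured the curvature discontinuities of a planar Dubins trajectory by their total size, with the terminal curvatures free. For every reachable length, some trajectory with at most four arcs is optimal among all curvature-bounded trajectories, including smooth ones. Three arcs, the number used in [3], attain the minimum unless an optimal trajectory makes a full turn. The bound of four arcs and the length threshold $2\pi r_{\min}$ are both sharp.

Theorem 2 does not cover lengths that are multiples of $2\pi r_{\min}$, and its examples use the curvature bound. We have not determined whether a fourth arc can be necessary when that bound is inactive. The worst ratio between the best three-arc cost and $V_m$ also remains open. Theorem 2 shows that it is at least $\sqrt7/2$.
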